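\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{frontmatter}

\title{Efficiency of the social optimum of finite mean field games: the exact worst-case ratio for every horizon under local congestion costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Niu, Huang, Ren, Yao and Zhang defined a social optimum of finite mean field games by a forward-backward system. At each step the population minimizes its total cost, with the individual costs of the next step held fixed. We ask how far the solutions of this system are from minimizing the social cost. We answer this for local congestion costs of degree $d\geq1$, which are nonnegative, convex in the outflow of each state, and independent of the strategies of other states. For every horizon $N$, the worst-case ratio $R_N$ is given exactly by a scalar recursion, and it is approached by games with a unique solution. The ratio $R_2$ is the classical price of anarchy of selfish routing, which has order $d/\ln d$. In contrast, $R_N=(N-1)^{d+o(d)}$ for every fixed $N\geq3$. As $N\to\infty$, $R_N$ increases to $(d+1)^{d+1}$, which is also the sharp constant for stationary solutions. For $d=1$ we obtain $R_N=4-32/N+o(1/N)$. An example shows that no bound holds in general when costs depend on the strategies of other states.
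\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{section1}

Mean field games (MFGs) describe large populations of similar agents who interact through their distribution \cite{LL,HMC}. The version with discrete time and finitely many states is due to Gomes, Mohr and Souza \cite{GMS}, and such games are called finite MFGs in \cite{HS}. In that model, the agents in each state choose a row of a transition matrix so as to minimize their current cost plus their expected future cost. Niu et al.\ \cite{Niu} introduced a cooperative version, the social optimum of finite MFGs, in which the whole matrix minimizes the corresponding total. They gave conditions for existence and uniqueness, both in a finite horizon and for stationary solutions. They also observed that the two models select the same strategy when the cost in a state does not involve the strategies of other states.

The system in \cite{Niu} is a fixed point problem, and its solutions need not minimize the social cost. The population accounts for the congestion that it causes in the current step. It values later steps by the individual costs $U^{n+1}_j$, which are averages and ignore the congestion that an additional agent will cause. It is therefore natural to ask how large the loss can be, and how it depends on the horizon.

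The inefficiency of MFG equilibria has been studied in continuous time by Carmona, Graves and Tan \cite{CGT} and by Cardaliaguet and Rainer \cite{CR}, and for a stateless model with discounting in \cite{LDC}. The standard benchmark is selfish routing, where agents ignore all the congestion that they cause. For polynomial costs of degree $d$ with nonnegative coefficients, its price of anarchy is
\begin{equation}\label{classical}
\left(1-d(d+1)^{-(d+1)/d}\right)^{-1},
\end{equation}
whatever the depth of the network \cite{RT,Rou03}. This equals $4/3$ for affine costs.

The works closest to ours are \cite{PV} and \cite{KOR}. Papadimitriou and Valiant \cite{PV} let each component of a network minimize the average latency of the flow through it, and show that the price of stability is unbounded even for linear latencies. Their equilibrium notion differs from the present one, in which downstream costs stay fixed during a deviation. Kleinberg, Oren and Raghavan \cite{KOR} study one sophisticated agent who overweights current costs by a given factor. They prove by backward induction that the loss is at most that factor, and two periods already suffice to approach it. Their model has no congestion. Other ways of accounting for part of the congestion are studied in \cite{AJO,Brown}. The constant $(d+1)^{d+1}$, which appears below as a limit, also occurs in the priority-based routing model of \cite{FOV}.

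To our knowledge, the worst-case efficiency of the systems in \cite{GMS,Niu} has not been determined. We determine it for the local congestion costs of degree $d$ defined in Section 2, so that our results apply to both systems. The upper bound combines a backward induction, as in \cite{KOR}, with inequalities of the smoothness type \cite{CSS,Rou15}. The new point is that each state gets its own smoothness parameter, chosen from the ratio of its average cost to its marginal cost. For these costs, our contributions are the following.

(1) For every horizon $N$, the supremum of the ratio between the cost of a solution and the minimal social cost is an explicit number $R_N$ (Theorems 4.1 and 4.2). It is approached by games with monomial costs and a unique solution.

(2) The number $R_2$ equals \eqref{classical}, and $R_N$ is strictly increasing in $N$. It is exponential in $d$ as soon as $N\geq3$, and it tends to $(d+1)^{d+1}$ at rate $1/N$ (Theorem 4.3). So for $N\geq3$, cooperation within each step has a worse guarantee than complete selfishness.

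(3) The critical value of a stationary solution is at most $(d+1)^{d+1}$ times the optimal long-run average cost, and this constant is sharp (Theorem 5.1).

Section 2 states the problem. Section 3 introduces the recursion and proves the inequalities for one step. Sections 4 and 5 treat the finite horizon and stationary solutions. Section 6 contains two examples, and Section 7 concludes.

\section{The efficiency problem for finite MFGs}
\label{section2}

We use the notation of \cite{Niu}. The states are $\mathcal{S}=\{1,\dots,s\}$, the decision times are $\mathcal{N}=\{0,\dots,N-1\}$, and $\PP$ is the probability simplex in $\RR^s$. A strategy is a matrix $\bs P\in\PP^s$ with rows $\bs P_i$. An agent who moves from $i$ to $j$ pays $c_{ij}(\bs m,\bs P)$, where $\bs m\in\PP$ is the current distribution. In one step the population pays
\[
C(\bs m,\bs P)=\sum_{i,j\in\mathcal S}c_{ij}(\bs m,\bs P)m_iP_{ij}.
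\]
Given an initial distribution $\bs m^0$ and a terminal cost $\bs G$, the social cost of a strategy sequence is
\[
J=\sum_{n\in\mathcal N}C(\bs m^n,\bs P^n)+\bs m^N\cdot\bs G,\qquad \bs m^{n+1}=\bs m^n\bs P^n .
\]
We write $J^*$ for its minimum over all strategy sequences. Problem (P1) of \cite{Niu} asks instead for sequences with $\bs U^N=\bs G$ and
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\bs P^n\in\argmin_{\bs P\in\PP^s}\left[C(\bs m^n,\bs P)+(\bs m^n\bs P)\cdot\bs U^{n+1}\right],\\
&U^n_i=\sum_{j}\left(c_{ij}(\bs m^n,\bs P^n)+U^{n+1}_j\right)P^n_{ij},\\
&\bs m^{n+1}=\bs m^n\bs P^n .
\end{aligned}
\right.
\end{equation}

Throughout, $d\geq1$ is a real number and $p=d+1$. For $\bs x\in\RR^s_+$ we write $|\bs x|=\sum_jx_j$. A game has \emph{local congestion costs of degree $d$} if it satisfies the following assumptions.

\textbf{(C1)} The costs have the form $c_{ij}(\bs m,\bs P)=\tilde c_{ij}(m_i,\bs P_i)+f_i(\bs m)$. Each function $\ell_i(t,\bs q)=\sum_j\tilde c_{ij}(t,\bs q)q_j$ is continuous and nonnegative on $[0,\infty)\times\PP$, and $\bs G\geq0$.

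\textbf{(C2)} The cost $g_i$ of the outflow from state $i$, defined by $g_i(t\bs q)=t\ell_i(t,\bs q)$, is convex on $\RR^s_+$. It satisfies $g_i(\tau\bs x)\leq\tau^pg_i(\bs x)$ for $\tau\geq1$.

\textbf{(C3)} We have $f_i(\bs m)=\sum_ew_{ei}\varphi_e(\bs w_e\cdot\bs m)$, where the sum is finite and $\bs w_e\in\RR^s_+$. Each $\varphi_e:\RR_+\to\RR_+$ is continuous and nondecreasing, with $\varphi_e(\tau t)\leq\tau^d\varphi_e(t)$ for $\tau\geq1$.

For instance, $\tilde c_{ij}$ may be a polynomial in the flow $m_iP_{ij}$ with nonnegative coefficients and degree at most $d$. One may add an entropy term $\eta\ln(sP_{ij})$ with $\eta\geq0$, using $0\ln0=0$. The term $f_i$ allows crowding in a state, or in a resource shared by several states. Up to an additive constant, the cost $m_i+\ln(P_{ij}^2)$ from Section 6.2 of \cite{Niu} is covered with $d=1$.

Under (C1), the minimization in \eqref{system} splits over the rows.

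\textbf{Definition 2.1.} A \emph{solution} is a sequence $(\bs m^n,\bs U^n)_{0\leq n\leq N}$ with the given $\bs m^0$ and $\bs U^N=\bs G$, for which there are strategies $\bs P^n$ such that $\bs m^{n+1}=\bs m^n\bs P^n$ and
\begin{equation}\label{row}
U^n_i=f_i(\bs m^n)+\min_{\bs q\in\PP}\left[\ell_i(m^n_i,\bs q)+\bs q\cdot\bs U^{n+1}\right],
\end{equation}
with the minimum attained at $\bs P^n_i$, for all $i\in\mathcal S$ and $n\in\mathcal N$.

When $m^n_i>0$, this is exactly the condition in \eqref{system}. When $m^n_i=0$, system \eqref{system} leaves the row undetermined, and \eqref{row} selects it as in \cite{GMS}. If the minimizers in \eqref{system} are unique, as assumed in \cite{Niu}, then no state is empty at a decision time and the two notions agree. Corollary 4.1 shows that our constants do not come from empty states.

Solutions exist under (C1)--(C3). Indeed, a strategy sequence determines $(\bs m^n)$ continuously, and then $(\bs U^n)$ continuously through \eqref{row}. The sets of minimizers in \eqref{row} are nonempty and convex and have a closed graph, so Kakutani's theorem applies.

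Every solution satisfies $\bs U^n\geq0$ and
$\bs m^n\cdot\bs U^n=C(\bs m^n,\bs P^n)+\bs m^{n+1}\cdot\bs U^{n+1}$.
Its social cost is therefore
\begin{equation}\label{cost}
\hat J=\bs m^0\cdot\bs U^0\geq\bs m^1\cdot\bs U^1 .
\end{equation}
Our problem is to find the supremum of $\hat J/J^*$ for given $N$ and $d$, with no restriction on the number of states.

\section{Properties of a single step}
\label{section3}

\subsection{A scalar recursion}

For $B\in[0,d]$ and $u\in[1/p,1]$, put
\[
F(B,u)=\frac{B}{d}\left(p-\frac1u\right)+u^{1/d}(1-u),\qquad T(B)=\max_{1/p\leq u\leq1}F(B,u).
\]

\textbf{Definition 3.1.} Let $B_0=0$ and $B_k=T(B_{k-1})$. For $N\geq1$, let
\begin{equation}\label{RN}
R_N=
\begin{cases}
(1-B_{N-1})^{-1},& B_{N-1}\leq d/p,\\[2pt]
p^p\,(B_{N-1}/d)^d,& B_{N-1}\geq d/p .
\end{cases}
\end{equation}

Both expressions equal $p$ when $B_{N-1}=d/p$. Elementary calculus gives
\begin{equation}\label{alpha}
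\frac1{R_N}=\max_{0<\alpha\leq1}\left(\alpha-\alpha^{p/d}B_{N-1}\right).
\end{equation}
The maximizer is $\alpha=1$ in the first case of \eqref{RN}, and $\alpha=(d/(pB_{N-1}))^d$ in the second.

\textbf{Lemma 3.1.} The sequence $(B_k)$ is well defined and increases strictly to $d$. The maximum defining $B_k$ is attained at a unique point $u_k\in[1/p,1)$, which is determined by
\begin{equation}\label{uk}
u_k^{p/d}(pu_k-1)=B_{k-1}.
\end{equation}
In particular, $u_1=1/p$, $B_1=dp^{-p/d}$, and $u_k>1/p$ for $k\geq2$.

\textbf{Proof.} The function $\psi(u)=u^{p/d}(pu-1)$ is an increasing bijection from $[1/p,1]$ to $[0,d]$, and
\[
\partial_uF(B,u)=\frac{B-\psi(u)}{du^2}.
\]
So the unique maximizer is $u=\psi^{-1}(B)$. If $B<d$, then $u<1$ and
\[
B=F(B,1)<T(B)=F(B,u)\leq F(d,u)<F(d,1)=d .
\]
Thus $(B_k)$ is strictly increasing and stays below $d$. Its limit is a fixed point of the continuous map $T$, and hence equals $d$.
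$\hfill\square$

\subsection{Comparison with an arbitrary flow}

The next lemma compares the outflow $\bs x$ chosen by one state with an arbitrary outflow $\bs y$, whose total mass may be different.

\textbf{Lemma 3.2.} Suppose (C1) and (C2) hold, fix a state $i$, and write $\ell=\ell_i$, $g=g_i$. Let $t\geq0$ and $\bs W\in\RR^s_+$. Let $\bs q$ minimize $\ell(t,\bs q)+\bs q\cdot\bs W$ over $\PP$, let $v$ be the minimum, and put $\bs x=t\bs q$. Then for all $\bs y\in\RR^s_+$, $\alpha\in(0,1]$ and $B\in[0,d]$,
\begin{equation}\label{onestep}
g(\bs y)+\alpha\,\bs y\cdot\bs W-\alpha^{p/d}B\,\bs x\cdot\bs W\ \geq\ \alpha|\bs y|v-\alpha^{p/d}T(B)\,tv .
\end{equation}

\textbf{Proof.} If $v=0$, then $\bs x\cdot\bs W=0$ and \eqref{onestep} is clear. Suppose next that $t=0$. Since $g$ is convex and $g(0)=0$, the function $\ell$ is nondecreasing in its first argument. Hence $g(\bs y)+\bs y\cdot\bs W\geq|\bs y|v$, and \eqref{onestep} follows because $g\geq\alpha g$.

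Now let $t,v>0$. The function
\[
V(\tau)=\min\{g(\bs z)+\bs z\cdot\bs W:\ \bs z\in\RR^s_+,\ |\bs z|=\tau\}
\]
is finite and convex on $[0,\infty)$, and $V(t)=tv$. Let $\pi$ be a subgradient of $V$ at $t$. Then
\begin{equation}\label{subgrad}
g(\bs z)+\bs z\cdot\bs W\geq\pi|\bs z|-(\pi-v)t\qquad\text{for all }\bs z\in\RR^s_+ .
\end{equation}
Taking $\bs z=0$ gives $\pi\geq v$. Taking $\bs z=\tau\bs x$ with $\tau\geq1$ and using (C2) gives
\[
\tau^pg(\bs x)+\tau\,\bs x\cdot\bs W\geq tv+\pi t(\tau-1),
\]
with equality at $\tau=1$. Comparing the derivatives at $\tau=1$, we get
\[
\pi t\leq pg(\bs x)+\bs x\cdot\bs W=ptv-d\,\bs x\cdot\bs W .
\]
So the ratio $u=v/\pi$ of average to marginal cost lies in $[1/p,1]$, and
\begin{equation}\label{future}
\bs x\cdot\bs W\leq\frac1d\left(p-\frac1u\right)tv .
\end{equation}

Put $\rho=(\alpha u)^{1/d}\leq1$. Apply \eqref{subgrad} to $\bs z=\bs y/\rho$ and multiply by $\rho^p$. Since $\rho^pg(\bs y/\rho)\leq g(\bs y)$ by (C2),
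\[
g(\bs y)+\rho^d\,\bs y\cdot\bs W\geq\rho^d\pi|\bs y|-\rho^p(\pi-v)t .
\]
Here $\rho^d\leq\alpha$, $\rho^d\pi=\alpha v$ and $\rho^p(\pi-v)=\alpha^{p/d}u^{1/d}(1-u)v$. Together with \eqref{future}, this shows that the left side of \eqref{onestep} is at least $\alpha|\bs y|v-\alpha^{p/d}F(B,u)tv$. Finally, $F(B,u)\leq T(B)$.
$\hfill\square$

For $\bs f=(f_i)_{i\in\mathcal S}$ we use the usual estimate from selfish routing \cite{Rou03,CSS}, with a parameter $\alpha$.

\textbf{Lemma 3.3.} Suppose (C3) holds. For all $\bs m,\bs\mu\in\PP$ and $\alpha\in(0,1]$,
\[
\bs\mu\cdot\bs f(\bs\mu)\geq\alpha\,\bs\mu\cdot\bs f(\bs m)-\alpha^{p/d}B_1\,\bs m\cdot\bs f(\bs m).
\]

\textbf{Proof.} Fix $e$, and put $x=\bs w_e\cdot\bs m$ and $y=\bs w_e\cdot\bs\mu$. It suffices to show that
\[
y\varphi_e(y)\geq\alpha y\varphi_e(x)-\alpha^{p/d}B_1x\varphi_e(x).
\]
For $y\geq x$ this follows from monotonicity. For $y=\rho x$ with $\rho<1$, it follows from $\varphi_e(y)\geq\rho^d\varphi_e(x)$ and $\max_{\rho\geq0}(\alpha\rho-\rho^p)=\alpha^{p/d}B_1$.
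$\hfill\square$

\section{Efficiency of solutions in the finite horizon}
\label{section4}

\subsection{Upper bound}

Let $J^n(\bs\mu)$ be the minimal social cost from time $n$ on, when the distribution at time $n$ is $\bs\mu$. Then $J^N(\bs\mu)=\bs\mu\cdot\bs G$, $J^*=J^0(\bs m^0)$, and
\begin{equation}\label{dp}
J^n(\bs\mu)=\min_{\bs Q\in\PP^s}\Big[\bs\mu\cdot\bs f(\bs\mu)+\sum_ig_i(\mu_i\bs Q_i)+J^{n+1}(\bs\mu\bs Q)\Big].
\end{equation}

\textbf{Proposition 4.1.} Suppose (C1)--(C3) hold, and let $(\bs m^n,\bs U^n)$ be a solution. For all $0\leq n\leq N$, $\bs\mu\in\PP$ and $\alpha\in(0,1]$,
\[
J^n(\bs\mu)\geq\alpha\,\bs\mu\cdot\bs U^n-\alpha^{p/d}B_{N-n}\,\bs m^n\cdot\bs U^n .
\]

\textbf{Proof.} The case $n=N$ holds because $\bs G\geq0$. Assume the claim for $n+1$, and put $k=N-n$. Let $\bs Q$ attain the minimum in \eqref{dp}, and write
\[
\bs y_i=\mu_i\bs Q_i,\qquad \bs x_i=m^n_i\bs P^n_i,\qquad v_i=U^n_i-f_i(\bs m^n).
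\]
Then $\sum_i\bs y_i=\bs\mu\bs Q$ and $\sum_i\bs x_i=\bs m^{n+1}$. The induction hypothesis and Lemma 3.2 give
\begin{align*}
J^n(\bs\mu)&\geq\bs\mu\cdot\bs f(\bs\mu)+\sum_i\left[g_i(\bs y_i)+\alpha\,\bs y_i\cdot\bs U^{n+1}-\alpha^{p/d}B_{k-1}\,\bs x_i\cdot\bs U^{n+1}\right]\\
&\geq\bs\mu\cdot\bs f(\bs\mu)+\sum_i\left[\alpha\mu_iv_i-\alpha^{p/d}B_k\,m^n_iv_i\right].
\end{align*}
The claim for $n$ now follows from Lemma 3.3 and $B_1\leq B_k$.
$\hfill\square$

\textbf{Theorem 4.1.} Suppose (C1)--(C3) hold. Then every solution with horizon $N$ satisfies $\hat J\leq R_NJ^*$.

\textbf{Proof.} At time $0$ the solution and the optimum have the same distribution, which saves one step of the recursion. Let $\bs Q$ attain the minimum in \eqref{dp} for $n=0$ and $\bs\mu=\bs m^0$. Proposition 4.1 with $n=1$ gives
\[
J^*\geq C(\bs m^0,\bs Q)+\alpha(\bs m^0\bs Q)\cdot\bs U^1-\alpha^{p/d}B_{N-1}\,\bs m^1\cdot\bs U^1 .
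\]
By \eqref{row}, $C(\bs m^0,\bs Q)+(\bs m^0\bs Q)\cdot\bs U^1\geq\hat J$. Using $C\geq\alpha C$ and \eqref{cost}, we obtain $J^*\geq(\alpha-\alpha^{p/d}B_{N-1})\hat J$. Now apply \eqref{alpha}.
$\hfill\square$

\subsection{Sharpness}

\textbf{Theorem 4.2.} Let $N\geq2$ and $\varepsilon>0$. There is a game with horizon $N$ and $\bs G=0$, in which every $c_{ij}$ is a nonnegative constant or a positive multiple of $(m_iP_{ij})^d$, that has exactly one solution and satisfies $\hat J/J^*\geq R_N-\varepsilon$.

Such a game satisfies (C1)--(C3). Since $R_1=1$, Theorems 4.1 and 4.2 show that the supremum of $\hat J/J^*$ is $R_N$ for every $N\geq1$.

\textbf{Proof.} Put $K=N-1$. We first build a chain of $K$ states in which the ratios of average to marginal cost are $u_K,\dots,u_1$. We then connect many rescaled copies of it.

\textbf{(1) The chain.} At position $k$ of the chain, a mass $M_k$ has individual cost $\theta_k$. A part $X_k$ leaves through a congested exit, and the rest moves to position $k-1$. Set $M_K=\theta_K=1$, and for $k=K,\dots,1$ define
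\begin{equation}\label{chain}
\theta_{k-1}=\frac{\theta_k}{u_k},\quad X_k=\frac{p(1-u_k)}{d}M_k,\quad M_{k-1}=M_k-X_k,\quad a_k=\frac{\theta_{k-1}}{pX_k^d}.
\end{equation}
Then $M_{k-1}=M_k(pu_k-1)/d$. By Lemma 3.1, we have $M_k,X_k>0$ for $k\geq1$, $M_0=0$, and $\theta_1>\dots>\theta_K=1$. Substitution gives
\begin{equation}\label{chainid}
\begin{gathered}
a_kX_k^p+M_{k-1}\theta_{k-1}=M_k\theta_k,\\
M_{k-1}\theta_{k-1}=\frac1d\left(p-\frac1{u_k}\right)M_k\theta_k .
\end{gathered}
\end{equation}

Let $\alpha$ be the maximizer in \eqref{alpha}, and put
\[
Y_k=(\alpha u_k)^{1/d}X_k,\qquad \sigma_k=\theta_kY_k,\qquad \sigma=\sum_{k=1}^K\sigma_k .
\]
From $B_k=F(B_{k-1},u_k)$ and the second identity in \eqref{chainid},
\[
\sigma_k=\frac pd\,\alpha^{1/d}u_k^{1/d}(1-u_k)M_k\theta_k
=\frac pd\,\alpha^{1/d}\left(B_kM_k\theta_k-B_{k-1}M_{k-1}\theta_{k-1}\right).
\]
The sum telescopes, so $\sigma=\alpha^{1/d}pB_K/d=\min\{1,pB_K/d\}$. Moreover $a_kY_k^d=\alpha\theta_k/p$. In both cases of \eqref{RN}, it follows that
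\begin{equation}\label{target}
\sum_{k=1}^Ka_kY_k^p+1-\sigma=\frac{\alpha\sigma}{p}+1-\sigma=\frac1{R_N}.
\end{equation}

\textbf{(2) The game.} Fix an integer $L\geq1$ and a number $b>1$, with $b<\theta_{K-1}$ if $K\geq2$. Put $r_K=0$. For $1\leq k<K$, let $r_k\geq1$ be the integer with
\begin{equation}\label{rk}
b^{r_k}<\theta_k\leq b^{r_k+1}.
\end{equation}
Then $r_1=\max_kr_k$.

The game has a sink $z$, origins $o_h$ and chain states $(h,k)$, where $1\leq h\leq L$ and $1\leq k\leq K$. The initial mass of $o_h$ is $Zb^{-h}$, where $Z$ is chosen so that these masses sum to $1$. We call the following transitions \emph{open}.

\begin{itemize}
\item The transitions $z\to z$, $o_h\to(h,K)$, and $(h,k)\to(h,k-1)$ for $k\geq2$. They have zero cost.
\item The exit $(h,k)\to z$. When its flow is $x$, it costs $a_kb^h\left(x/(Zb^{-h})\right)^d$.
\item For $k<K$ and $h>r_k$, a \emph{bypass} from $o_h$ to $(h-r_k,k)$. This is a path of $N-k$ transitions of zero cost, through new states used by no other path.
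\item Only if $\sigma<1$, the direct transition $o_h\to z$. It has constant cost $b^{h+1}$.
\end{itemize}

Let $A$ be the largest cost of an open transition at flow $1$. All other transitions have a constant cost $\Lambda>(p+N)A$. Every state has an open transition, so $0\leq U^n_i\leq NA$ in any solution. The partial derivative of the objective in \eqref{row} with respect to $q_j$ is then at most $(p+N)A$ if $i\to j$ is open, and at least $\Lambda$ otherwise. Hence minimizing rows use only open transitions. In particular, $z$ always has individual cost $0$, and $(h,k)$ can be occupied only at time $N-k$.

\textbf{(3) The solution.} Consider any solution. Write the mass and the individual cost of $(h,k)$ at time $N-k$ as $Zb^{-h}t_{h,k}$ and $b^hv_{h,k}$. By \eqref{row}, $v_{h,1}=a_1t_{h,1}^d$, and for $k\geq2$,
\[
v_{h,k}=\Psi_k(t_{h,k},v_{h,k-1}),\qquad
\Psi_k(t,w)=\min_{0\leq\xi\leq1}\left[a_kt^d\xi^p+(1-\xi)w\right].
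\]
For $k\geq2$, the exit flow at $(h,k)$, in units of $Zb^{-h}$, is
\begin{equation}\label{exit}
\min\left\{t_{h,k},\ X_k\left(v_{h,k-1}/\theta_{k-1}\right)^{1/d}\right\}.
\end{equation}
The function $\Psi_k$ is nondecreasing in both arguments. It is strictly increasing in $t$ when $w>0$, because the minimizing $\xi$ is then positive. By \eqref{chain} and \eqref{chainid}, for every $\omega>0$,
\begin{equation}\label{scaling}
\Psi_k(\omega^{1/d}M_k,\omega\theta_{k-1})=\omega\theta_k,\qquad a_1(\omega^{1/d}M_1)^d=\omega\theta_1 .
\end{equation}

We first show that
\begin{equation}\label{maxpr}
v_{h,k}\leq\theta_k\qquad\text{for all }h,k .
\end{equation}
Suppose that $\omega=\max_{h,k}v_{h,k}/\theta_k>1$, and choose a maximizing pair $(h,k)$ with $k$ as large as possible. If $k\geq2$, then $v_{h,k-1}\leq\omega\theta_{k-1}$. So in all cases \eqref{scaling} and monotonicity give $t_{h,k}\geq\omega^{1/d}M_k$. Since $t_{h,K}\leq1$, we have $k<K$.

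If a bypass enters $(h,k)$, it starts at $o_{h+r_k}$. By \eqref{rk}, the individual cost of taking it is
\[
\omega\theta_kb^h>\omega b^{h+r_k}\geq b^{h+r_k}v_{h+r_k,K}.
\]
That origin therefore strictly prefers its own chain, and the bypass is unused. So the positive mass at $(h,k)$ comes entirely from $(h,k+1)$. By \eqref{exit}, the exit flow at $(h,k+1)$ is then $\omega^{1/d}X_{k+1}$, and hence
\[
t_{h,k+1}\geq\omega^{1/d}(X_{k+1}+M_k)=\omega^{1/d}M_{k+1}.
\]
Now \eqref{scaling} gives $v_{h,k+1}\geq\omega\theta_{k+1}$, contrary to the choice of $k$. This proves \eqref{maxpr}.

Next, suppose that $t_{h,K}=1$ for some $h$. By \eqref{exit} and \eqref{maxpr}, the exit flow at $(h,k)$ is at most $X_k$ for $k\geq2$. So $t_{h,k}\geq M_k$ for all $k$. Induction upwards from $k=1$, using \eqref{scaling}, gives $v_{h,k}\geq\theta_k$. Thus
\begin{equation}\label{full}
t_{h,K}=1\quad\Longrightarrow\quad v_{h,k}=\theta_k\ \text{ for all }k .
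\end{equation}

We now prove that $t_{h,K}=1$, by induction on $h$. Every bypass from $o_h$ enters a chain with a smaller index. By \eqref{full} and \eqref{rk}, it has individual cost $\theta_kb^{h-r_k}>b^h$. The direct transition, if it is open, also costs more than $b^h$. By \eqref{maxpr}, moving to $(h,K)$ costs at most $b^h$. So all the mass of $o_h$ moves to $(h,K)$, as claimed.

Consequently no bypass is used, $v_{h,k}=\theta_k$, and \eqref{exit} gives $t_{h,k}=M_k$. This determines all the $\bs m^n$, and \eqref{row} then determines all the $\bs U^n$. Since a solution exists, there is exactly one. Its cost is
\[
\hat J=\sum_{h=1}^LZb^{-h}b^h=ZL .
\]

\textbf{(4) A better strategy sequence.} Let each origin $o_h$ with $h>r_1$ send the fraction $\sigma_k$ of its mass to $(h-r_k,k)$ for $k=1,\dots,K$, and the fraction $1-\sigma$ directly to $z$. Let each remaining origin $o_h$ send all its mass to $(h,K)$. Let every agent who reaches a chain state take its exit at once. Then no exit is shared by two origins.

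An origin with $h\leq r_1$ contributes $Za_K$ to the social cost. For an origin with $h>r_1$, the direct transition contributes $Zb(1-\sigma)$. Since $\theta_k\leq b^{r_k+1}$ for all $k$, the exit at $(h-r_k,k)$ contributes
\[
Za_k\left(\sigma_kb^{-r_k}\right)^p\leq Zb^pa_kY_k^p .
\]
By \eqref{target}, the social cost $J'$ of this sequence satisfies
\begin{equation}\label{better}
\frac{J^*}{\hat J}\leq\frac{J'}{ZL}\leq\frac{b^p}{R_N}+\frac{r_1a_K}{L}.
\end{equation}
Choose $b$ close to $1$, and then $L$ large.
$\hfill\square$

\textbf{Corollary 4.1.} The supremum of $\hat J/J^*$ is still $R_N$ among games satisfying (C1)--(C3) in which, along every solution, all $m^n_i$ are positive and the minimizers in \eqref{system} are unique.

\textbf{Proof.} Take a game from Theorem 4.2, or any game satisfying (C1)--(C3) with $J^*>0$ if $N=1$. For $0<\eta<1$, add $\eta\ln(sP_{ij})$ to each $c_{ij}$, and replace $m^0_i$ by $(1-\eta)m^0_i+\eta/s$. This adds to $g_i$ the function $\eta\sum_jx_j\ln(sx_j/|\bs x|)$, which is convex, nonnegative and homogeneous of degree one. So (C1)--(C3) still hold. For polynomial costs such as those of Theorem 4.2, which we may also choose when $N=1$, the entropy makes each minimizer in \eqref{row} unique and positive.

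As $\eta\to0$, the social cost converges uniformly over all strategy sequences, so $J^*$ converges. By compactness and the continuity of \eqref{row}, every limit point of solutions is a solution of the original game. Hence $\hat J$ converges as well.
$\hfill\square$

The solution can be equally bad in comparison with complete selfishness. A \emph{Wardrop equilibrium} is a flow in which every agent follows a cheapest path of length $N$ from its initial state, at the transition costs induced by that flow.

\textbf{Corollary 4.2.} Suppose that $R_N\geq p$, and let $\varepsilon>0$. Then the game in Theorem 4.2 can be chosen so that $\hat J$ is at least $R_N-\varepsilon$ times the social cost of every Wardrop equilibrium.

\textbf{Proof.} In this case $\sigma=1$, so the cost of every open transition is homogeneous of degree $d$ in its flow. A Wardrop equilibrium uses only open transitions, because $\Lambda>NA$. For continuous nondecreasing costs that depend only on the flow $x^n_{ij}$ of each transition, Wardrop equilibria minimize the potential $\sum_{n,i,j}\int_0^{x^n_{ij}}c_{ij}(x)\,dx$ \cite{BMW}. On flows that use only open transitions, this potential equals $J/p$. So a Wardrop equilibrium costs at most $J'$, and \eqref{better} applies.
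$\hfill\square$

\subsection{Dependence on the horizon and the degree}

\textbf{Theorem 4.3.} The sequence $(R_N)$ is strictly increasing, with $R_1=1$ and $R_2=(1-dp^{-p/d})^{-1}$. For fixed $d$ and $N\to\infty$,
\[
R_N=(d+1)^{d+1}\left(1-\frac{4d(d+1)}{N}+o\left(\frac1N\right)\right).
\]
As $d\to\infty$, we have $R_2\sim d/\ln d$, whereas $R_N^{1/d}\to N-1$ for every fixed $N\geq3$.

\textbf{Proof.} The first assertion follows from Lemma 3.1, \eqref{RN} and $B_1<d/p$.

Fix $d$, and put $e_k=d-B_k$ and $\delta_k=1-u_{k+1}$. Both tend to $0$. Since $\psi'(1)=2p$, equation \eqref{uk} gives $e_k=2p\delta_k+O(\delta_k^2)$. Therefore
\begin{align*}
e_k-e_{k+1}&=\delta_k(1-\delta_k)^{1/d}-\left(1-\frac{e_k}{d}\right)\frac{\delta_k}{1-\delta_k}\\
&=\frac{\delta_k(e_k-p\delta_k)}{d}+O(\delta_k^3)=\frac{e_k^2}{4dp}+O(e_k^3).
\end{align*}
Hence $1/e_{k+1}-1/e_k\to1/(4dp)$, and so $e_k\sim4dp/k$. For large $N$ we have $R_N=p^p(1-e_{N-1}/d)^d$, which gives the expansion.

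Now let $d\to\infty$. Then $1-B_1=1-(d/p)p^{-1/d}\sim(\ln d)/d$. Also
\[
F(B,d^{-1/2})\leq T(B)\leq B+1,
\]
and the left side tends to $B+1$, uniformly for bounded $B$. By induction, $B_k\to k$ for each fixed $k$. For $N\geq3$ and large $d$, the second case of \eqref{RN} applies, and $R_N^{1/d}=p^{1/d}(p/d)B_{N-1}\to N-1$.
$\hfill\square$

Table \ref{values} lists some rounded values. The column $N=2$ is also the price of anarchy of selfish routing in networks of any depth.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccc}
$N$&1&2&3&4&5&6&$\infty$\\\hline
$d=1$&1&1.33&1.55&1.74&1.92&2.09&4\\
$d=2$&1&1.63&2.31&3.28&4.31&5.26&27\\
$d=4$&1&2.15&5.60&14.4&27.1&43.1&3125
\end{tabular}
\caption{The worst-case ratio $R_N$.}\label{values}
\end{table}

\section{Efficiency of stationary solutions}
\label{section5}

We use the notion of stationary solution from \cite{GMS,Niu}, with the rows of empty states selected as in Definition 2.1.

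\textbf{Definition 5.1.} A pair $(\bar{\bs m},\bar{\bs U})\in\PP\times\RR^s$ is a \emph{stationary solution} with \emph{critical value} $\bar\lambda$ if there is a strategy $\bar{\bs P}$ such that $\bar{\bs m}\bar{\bs P}=\bar{\bs m}$ and
\begin{equation}\label{stat}
\bar U_i+\bar\lambda=f_i(\bar{\bs m})+\min_{\bs q\in\PP}\left[\ell_i(\bar m_i,\bs q)+\bs q\cdot\bar{\bs U}\right],
\end{equation}
with the minimum attained at $\bar{\bs P}_i$, for all $i\in\mathcal S$.

Averaging \eqref{stat} against $\bar{\bs m}$ shows that $\bar\lambda=C(\bar{\bs m},\bar{\bs P})$, as in Proposition 5.1 of \cite{Niu}. Let $J^*_N(\bs\mu)$ be the minimal social cost with horizon $N$, initial distribution $\bs\mu$ and zero terminal cost. The optimal long-run average cost is
\[
\lambda^*=\liminf_{N\to\infty}\frac1N\min_{\bs\mu\in\PP}J^*_N(\bs\mu).
\]
In particular, $\lambda^*\leq C(\bs\mu,\bs Q)$ whenever $\bs\mu\bs Q=\bs\mu$.

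\textbf{Theorem 5.1.} Suppose (C1)--(C3) hold. Then every stationary solution satisfies $\bar\lambda\leq(d+1)^{d+1}\lambda^*$. The constant cannot be reduced, even if every $c_{ij}$ is a nonnegative constant or a positive multiple of $(m_iP_{ij})^d$.

\textbf{Proof.} \textbf{(1) Upper bound.} Add a constant to $\bar{\bs U}$ so that $\bar{\bs U}\geq0$, and let $\kappa=\max_i\bar U_i$. Then $\bs m^n=\bar{\bs m}$ and $U^n_i=\bar U_i+(N-n)\bar\lambda$ define a solution with terminal cost $\bar{\bs U}$. Proposition 4.1 with $n=0$, together with $B_N\leq d$, gives
\[
J^*_N(\bs\mu)+\kappa\geq\alpha N\bar\lambda-\alpha^{p/d}d\,(N\bar\lambda+\kappa)\qquad\text{for all }\bs\mu\in\PP .
\]
For $\alpha=p^{-d}$ we have $\alpha-\alpha^{p/d}d=p^{-p}$. Dividing by $N$ and letting $N\to\infty$, we get $\lambda^*\geq p^{-p}\bar\lambda$.

\textbf{(2) Sharpness.} We close the game of Theorem 4.2 into cycles, whose lengths give all origins the same cost per unit time. Take $b$ rational. Choose an integer $D$ such that $Db^h$ is an integer larger than $N$ for $1\leq h\leq L$. Use $Z=1/(LD)$ in the exit costs. The rows and individual costs found in part (3) of that proof do not depend on $Z$.

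Give each origin, chain state and bypass state a \emph{level}, namely the time at which it can be reached. Replace the sink by states $z_1\to\dots\to z_N$, joined by transitions of zero cost, where $z_n$ has level $n$. An open transition that led from level $n$ to the sink now leads to $z_{n+1}$. For each $h$, add a return path from $z_N$ to $o_h$ through new states, with $Db^h-N$ transitions of zero cost. All other transitions cost $\Lambda$.

In every period, let the mass $Zb^{-h}$ leave $z_N$ along the $h$-th return path and then follow the solution of Theorem 4.2. It comes back to $z_N$ after $Db^h$ periods. This is a stationary flow with total mass $\sum_hZb^{-h}Db^h=1$. Its cost per period is $\bar\lambda=ZL=1/D$.

For a state $i$ of level $n$, put $\bar U_i=U^n_i-(N-n)\bar\lambda$, where $U^n_i$ is the individual cost in Theorem 4.2 and $U^n_{z_n}=0$. For the state on the $h$-th return path at distance $j$ from $o_h$, put $\bar U_i=b^h-(N+j)\bar\lambda$. For $j=0$ and $j=Db^h-N$, this agrees with $\bar U_{o_h}=b^h-N\bar\lambda$ and $\bar U_{z_N}=0$. These values do not depend on $\Lambda$, so we can take $\Lambda$ large enough that no minimizer in \eqref{stat} uses a transition of cost $\Lambda$.

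At the levels $n<N$, equation \eqref{stat} is now \eqref{row} shifted by a constant. It holds along the return paths by construction. It also holds at $z_N$, where the next state on every return path has value $\bar\lambda$. So we have a stationary solution.

Finally, keep the same flows on the return paths, but use the strategies from part (4) of the proof of Theorem 4.2 between the origins and $z_N$. This part of the journey still takes $N$ periods, so we obtain another stationary flow of total mass $1$. Its cost per period is $J'$, computed with the present $Z$. By \eqref{better},
\[
\frac{\lambda^*}{\bar\lambda}\leq\frac{b^p}{R_N}+\frac{r_1a_K}{L}.
\]
Let $L\to\infty$, then $b\to1$, and then $N\to\infty$. By Theorem 4.3, the right side tends to $p^{-p}$.
$\hfill\square$

\section{Examples}
\label{section6}

The first example shows where the loss comes from in the simplest case. The second shows that some restriction such as (C1) is needed.

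\subsection{Example 1}

Let $\mathcal S=\{1,2,3\}$, $N=2$, $\bs m^0=[1,0,0]$ and $\bs G=0$. Put
\[
c_{12}=c_{33}=0,\qquad c_{13}=1,\qquad c_{23}=m_2P_{23},
\]
and let all other transitions cost $10$. This is Pigou's network (see \cite{RT}), with the congested road placed one step after the decision.

In a solution, $U^1_2=m^1_2$ and $U^1_3=0$. If $m^1_2<1$, then moving to state $2$ is strictly cheapest at time $0$, which is a contradiction. So $m^1_2=1$ and $\hat J=1$. Sending half of the mass along each route costs $3/4$, so the ratio $R_2=4/3$ for $d=1$ is attained.

If the congestion cost is moved to the transition $1\to2$, then the population accounts for it at time $0$, and the solution costs $3/4$. Thus the solution depends on the step at which a cost is charged.

\subsection{Example 2}

Let $\mathcal S=\{1,2\}$, $N=2$, $\bs m^0=[1,0]$, $\bs G=0$ and $\varepsilon>0$. For all $i,j$, put
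\[
c_{ij}(\bs m,\bs P)=m_2+\varepsilon\left(m_1P_{11}+m_2P_{21}\right).
\]
These costs are nonnegative and linear in the flows. They satisfy the convexity and monotonicity assumption (A1) of \cite{Niu}, with equality in the monotonicity condition. They violate (C1), because they depend on both rows of $\bs P$.

All agents pay the same amount, so $U^n_1=U^n_2$ in \eqref{system}. The population therefore minimizes only its current cost, and moves to state $2$ at both times. This gives $\hat J=1$. Staying in state $1$ at time $0$ and moving to state $2$ at time $1$ costs $\varepsilon$. Hence $\hat J\geq J^*/\varepsilon$ with $\hat J>0$, and no bound in terms of $N$ and $d$ is possible.

\section{Conclusions}

For local congestion costs of degree $d$, we have found the exact worst-case ratio between the cost of a solution of the system in \cite{Niu} and the minimal social cost. The system is optimal for one step. It has the guarantee of selfish routing for two steps, and a strictly worse guarantee for every longer horizon. The limit $(d+1)^{d+1}$ is the sharp constant for stationary solutions. Our extremal games have a growing number of states, and the exact ratio for a fixed number of states remains open.

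\begin{thebibliography}{99}

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007) 229--260.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006) 221--252.

\bibitem{GMS} D. A. Gomes, J. Mohr, R. R. Souza, Discrete time, finite state space mean field games, J. Math. Pures Appl. 93 (2010) 308--328.

\bibitem{HS} S. Hadikhanloo, F. J. Silva, Finite mean field games: fictitious play and convergence to a first order continuous mean field game, J. Math. Pures Appl. 132 (2019) 369--397.

\bibitem{Niu} Z. Niu, S. Huang, L. Ren, W. Yao, X. Zhang, Social optimum of finite mean field games: existence and uniqueness of equilibrium solutions in the finite horizon and stationary solutions in the infinite horizon, arXiv:2408.04291 (2024).

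\bibitem{CGT} R. Carmona, C. V. Graves, Z. Tan, Price of anarchy for mean field games, ESAIM Proc. Surveys 65 (2019) 349--383.

\bibitem{CR} P. Cardaliaguet, C. Rainer, On the (in)efficiency of MFG equilibria, SIAM J. Control Optim. 57 (2019) 2292--2314.

\bibitem{LDC} Y. Li, A. Dimakis, C. A. Courcoubetis, On the effect of time preferences on the price of anarchy, arXiv:2504.20774 (2025).

\bibitem{RT} T. Roughgarden, \'E. Tardos, How bad is selfish routing?, J. ACM 49 (2002) 236--259.

\bibitem{Rou03} T. Roughgarden, The price of anarchy is independent of the network topology, J. Comput. System Sci. 67 (2003) 341--364.

\bibitem{PV} C. Papadimitriou, G. Valiant, A new look at selfish routing, in: Innovations in Computer Science, 2010.

\bibitem{KOR} J. Kleinberg, S. Oren, M. Raghavan, Planning problems for sophisticated agents with present bias, in: ACM Conference on Economics and Computation, 2016, arXiv:1603.08177.

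\bibitem{AJO} D. Acemoglu, R. Johari, A. Ozdaglar, Partially optimal routing, IEEE J. Sel. Areas Commun. 25 (2007) 1148--1160.

\bibitem{Brown} P. N. Brown, Partial altruism is worse than complete selfishness in nonatomic congestion games, arXiv:2007.05591 (2020).

\bibitem{FOV} B. Farzad, N. Olver, A. Vetta, A priority-based model of routing, Chicago J. Theoret. Comput. Sci. (2008), Article 1.

\bibitem{CSS} J. R. Correa, A. S. Schulz, N. E. Stier-Moses, A geometric approach to the price of anarchy in nonatomic congestion games, Games Econom. Behav. 64 (2008) 457--469.

\bibitem{Rou15} T. Roughgarden, Intrinsic robustness of the price of anarchy, J. ACM 62 (2015), Article 32.

\bibitem{BMW} M. Beckmann, C. B. McGuire, C. B. Winsten, Studies in the Economics of Transportation, Yale University Press, 1956.

\end{thebibliography}

\end{document}
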